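# Chamfer-Linkage Clustering in Linear Space and Near-Quadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Chamfer-linkage, introduced by Gowda et al., is a linkage function for Hierarchical Agglomerative Clustering (HAC) with strong empirical quality. Its known algorithm needs $O(n^2t)$ time to run in $O(n^2/t)$ space, so linear memory costs cubic time.

We ask whether this trade-off is necessary, and show that it is not. In any metric space, a $(1+\varepsilon)$-approximate Chamfer-linkage dendrogram can be computed in $O(n)$ space and $O(\varepsilon^{-1}n^2\log^2 n)$ expected time. For fixed $\varepsilon$, this is optimal up to the logarithmic factors. For integer distances bounded by $W$, the exact dendrogram can be computed in $O(n)$ space and $O(n^{5/2}\log^6(nW))$ expected time. We also prove that every algorithm that keeps the nearest neighbor of each cluster up to date, using $M$ bits of memory, needs $\Omega(n^4/M)$ time. The known trade-off is therefore optimal within its own framework, up to a logarithmic factor, and computing the dendrogram is polynomially easier than running that framework.

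## 1 Introduction

HAC starts from $n$ singleton clusters and builds a dendrogram by merging a closest pair $n-1$ times. Gowda et al. [12] proposed to measure closeness by the Chamfer distance
$$\mathrm{Ch}(A,B)=\sum_{a\in A}\min_{b\in B}d(a,b).$$
In their experiments it gave better clusterings on average than five classical linkages. They compute it in $O(n^2)$ time by storing the distance from every point to every cluster.

Memory is what limits this approach. On the two largest datasets in [12], with roughly half a million points each, the quadratic-space algorithms exhausted 1.5TB of RAM. The remedy in [12] stores distances only for clusters with at least $t$ points, giving $O(n^2/t)$ space and $O(n^2t)$ time. In contrast, single, centroid and Ward's linkage all run in linear space and $O(n^2\log^2 n)$ time [8]. Those algorithms use a spanning tree or a short summary of each cluster, and neither determines Chamfer distances. This leads to the question:

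> ***Does Chamfer-linkage have to trade time for space?***

At first the answer appears to be yes. When a cluster $B$ gains a point, the effect on $\mathrm{Ch}(\cdot,B)$ depends on how far every other point already was from $B$. Storing this information takes $n$ words, and recomputing it takes $n|B|$ time. If many large clusters grow in alternation, one of these costs seems unavoidable.

**Theoretical Results.** This intuition is correct for the HAC-NN framework of [12], which maintains the nearest neighbor of every cluster. It fails for the dendrogram, because the two arguments of $\mathrm{Ch}$ behave in opposite ways: enlarging the first can only increase the value, and enlarging the second can only decrease it.

Our first algorithm uses this asymmetry to grow one cluster at a time until it can absorb nothing more at the current scale. When the clusters are grown in random order, each point takes part in only $O(\log n)$ growths per scale, in expectation. An exact algorithm cannot choose the order. Our second algorithm instead remembers only the pairs that have recently made substantial progress toward a merge, and finds those pairs from the most recent additions to each cluster.

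Our contributions are:

- A $(1+\varepsilon)$-approximate algorithm with $O(n)$ space and $O(\varepsilon^{-1}n^2\log^2 n)$ expected time in every metric, regardless of its aspect ratio (Theorem 1).
- An exact algorithm with $O(n)$ space and $O(n^{5/2}\log^6(nW))$ expected time (Theorem 2).
- An unconditional $\Omega(n^4/M)$ time lower bound for HAC-NN with $M$ bits of memory (Theorem 3).

To our knowledge, the best previous linear-space bound in general metrics was $O(n^3)$, for exact and approximate Chamfer-linkage alike. Both of our algorithms are Las Vegas, so their output is always correct.

## 2 Preliminaries

**Model.** The input is a metric $d$ on $P=\{1,\dots,n\}$. It is read-only, and one distance evaluation costs one step. Space is the number of words of working memory, where a word holds an index or a sum of distances. We write $d(p,B)=\min_{b\in B}d(p,b)$.

**Chamfer-linkage HAC.** The clusters of the current partition are *active*. An ordered pair $(A,B)$ of distinct active clusters has *source* $A$, *target* $B$ and *value* $\mathrm{Ch}(A,B)$. Exact HAC merges a pair of minimum value. To fix ties, it takes the lexicographically smallest *key* $(\mathrm{Ch}(A,B),\min A,\min B)$.

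We write $f(C)$ for the least value of an active pair with source $C$. A target attaining it is a *nearest neighbor* of $C$. We use the standard notion of approximation [3, 6].

**Definition 1.** A sequence of merges is *$c$-approximate* if each merged pair has value at most $c$ times the minimum over all pairs active at that moment.

**Observation 1** ([12])**.** For disjoint $A,B,C$,
$$\mathrm{Ch}(A\cup B,C)=\mathrm{Ch}(A,C)+\mathrm{Ch}(B,C),\qquad \mathrm{Ch}(C,A\cup B)\le \mathrm{Ch}(C,A).$$
In particular, $f(C)$ never increases while $C$ is active.

The *row* $\mathrm{Ch}(C,\cdot)$ and the *column* $\mathrm{Ch}(\cdot,C)$ of an active cluster can each be computed from scratch in $O(n|C|)$ time and $O(n)$ space.

## 3 Near-Quadratic Time Algorithm

**Growing clusters in random order.** Fix a threshold $\theta$ and a map $\rho:P\to P$, and put
$$F(C,X)=\sum_{p\in C}d(\rho(p),X).$$
Like $\mathrm{Ch}$, this function is additive in $C$ and nonincreasing in $X$.

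Let $S$ be a cluster of a partition $\Pi$. To *grow* $S$, start from $X=S$ and repeatedly add to $X$ a cluster $C\not\subseteq X$ with $F(C,X)\le\theta$, until none is left. Call the result $\mathrm{cl}_\Pi(S)$.

**Observation 2.** The set $\mathrm{cl}_\Pi(S)$ does not depend on the order of the additions. If $\Pi'$ is coarser than $\Pi$ and both contain $S$, then $\mathrm{cl}_{\Pi'}(S)\subseteq\mathrm{cl}_\Pi(S)$.

*Proof.* Let $Y$ be the result of some growth of $S$ in $\Pi$. Suppose a growth in $\Pi'$ has reached $X\subseteq Y$ and now adds $C$. Each cluster $C_0\subseteq C$ of $\Pi$ satisfies $F(C_0,Y)\le F(C,X)\le\theta$, so it lies in $Y$. Hence the growth never leaves $Y$. The case $\Pi'=\Pi$ gives the first claim. ∎

A *sweep* first declares every cluster a *seed*. While a seed remains, it picks one uniformly at random, grows it to a set $X$, and replaces the clusters inside $X$ by the single non-seed cluster $X$. A later seed may absorb $X$, and then the points of $X$ must be read again. The next lemma bounds how often this happens. Its proof adapts the random-pivot argument for digraph reachability [5, 10].

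**Lemma 1.** In a sweep, each point lies in at most $\log_2(n+1)$ of the grown sets, in expectation.

*Proof.* Fix $p$. Let $\Pi$ be the current partition, and let $U$ be the set of seeds $S$ with $p\in\mathrm{cl}_\Pi(S)$. By Observation 2, $U$ only shrinks. The next grown set contains $p$ exactly when the chosen seed $S$ lies in $U$. Condition on this event, so that $S$ is uniform in $U$, and let $\Pi',U'$ describe the state after the growth.

Take $S'\in U'$. Since $S'$ is still a seed, $S'\not\subseteq\mathrm{cl}_\Pi(S)$. Since $p$ and $S$ now lie in one cluster, $S\subseteq\mathrm{cl}_{\Pi'}(S')\subseteq\mathrm{cl}_\Pi(S')$. These two conditions hold for at most one of the ordered pairs $(S,S')$ and $(S',S)$. Therefore
$$\mathbb E\,|U'|\le (|U|-1)/2 .$$
By Jensen's inequality, $\log_2(|U|+1)$ drops by at least 1 in conditional expectation. This potential is nonnegative, never increases, and starts at no more than $\log_2(n+1)$. ∎

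**Phases.** Let $0<\varepsilon\le1$ and $\eta=\varepsilon/3$. We compute a minimum spanning tree $\mathcal T$ by Prim's algorithm, in $O(n^2)$ time and $O(n)$ space.

Each phase has a parameter $\tau$, which is a lower bound on all values at its start. The *blocks* are the components of $\mathcal T$ restricted to edges of length at most $\eta\tau/n^2$. The *regions* are the components for edges of length at most $(1+\varepsilon)\tau$. Points in different regions are more than $(1+\varepsilon)\tau$ apart.

Let $\rho(p)$ be a fixed representative of the block of $p$. Blocks have diameter at most $\eta\tau/n$, so
$$|F(C,X)-\mathrm{Ch}(C,X)|\le\eta\tau. \tag{1}$$
We use $F$ to decide which clusters a seed absorbs, and $\mathrm{Ch}$ to order the resulting merges.

**Algorithm 1: Linear-space Chamfer-linkage HAC**

```
1  τ ← 0
2  while more than one cluster is active:
3      τ ← max{(1+η)τ, shortest tree edge between different clusters}
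4      compute the blocks, the regions and ρ;  θ ← (1+2η)τ
5      for each region containing at least two clusters:
6          make all clusters of the region seeds
7          while a seed remains:
8              pick a random seed S; grow it within the region to get X
9              N ← S
10             while N ≠ X:
11                 C ← the cluster inside X \ N minimizing Ch(C,N)
12                 merge (C,N);  N ← N ∪ C
13             mark N as a non-seed
```

**Theorem 1.** For every metric and every $\varepsilon\in(0,1]$, a $(1+\varepsilon)$-approximate Chamfer-linkage dendrogram can be computed in $O(n)$ space and $O(\varepsilon^{-1}n^2\log^2 n)$ expected time.

*Proof.* If $\varepsilon<1/n$, use the exact cubic algorithm of [12]. Otherwise run Algorithm 1.

*Correctness.* Assume inductively that a phase starts with all values at least $\tau$, and that all earlier merges had value at most $(1+\varepsilon)\tau$. Then every cluster lies inside a region. By additivity, a lower bound on the values of all pairs with target $B$ persists for as long as $B$ is active.

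When line 8 returns $X$, we have
$$\mathrm{Ch}(C,X)>(1+\eta)\tau\quad\text{for every cluster $C$ outside $X$.} \tag{2}$$
Inside the region this follows from (1). Outside it, it follows from the separation of regions.

Consider a merge in line 12, with value $v$. Among the clusters in $X\setminus N$, let $C_0$ be the one added earliest in line 8. Everything added before $C_0$ lies in $N$, so $F(C_0,N)\le\theta$. Hence $v\le\theta+\eta\tau=(1+\varepsilon)\tau$. The active pairs are of three kinds:

- A pair with target $N$ and source inside $X$ has value at least $v$.
- A pair with target $N$ and source outside $X$ has value above $\tau$, by (2) and $N\subseteq X$.
- Any other target either dates from the start of the phase or is a finished grown set. Its pairs have value at least $\tau$.

The minimum is thus at least $\min\{v,\tau\}\ge v/(1+\varepsilon)$, as required.

At the end of the phase, every cluster is a finished grown set or is alone in its region. So all values exceed $(1+\eta)\tau$. Every value is also at least the shortest distance between different clusters, which is attained by an edge of $\mathcal T$. Line 3 therefore restores the inductive assumption.

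*Running time.* Lines 10–12 maintain $d(p,N)$ for $p\in X\setminus N$. They evaluate a distance only between two points that are about to share a cluster, and they do $O(n)$ further work per merge. Their total cost is $O(n^2)$.

In a region with $b$ blocks, line 8 maintains the distances from the $b$ representatives to $X$. This costs $O(b|X|)$, plus $O(n)$ for each search for a cluster to add. There is one search per merge and at most one more per seed. By Lemma 1, the terms $O(b|X|)$ sum to $O(bn\log n)$ in expectation over the sweep.

A swept region has $b\ge2$, since two clusters inside one block would have value at most $\eta\tau<\tau$. It contains $b-1\ge b/2$ tree edges with length in $(\eta\tau/n^2,\,2\tau]$. As $\tau$ grows by a factor of at least $1+\eta$ per phase, each edge is in this range for $O(\varepsilon^{-1}\log n)$ phases. Hence $\sum b=O(\varepsilon^{-1}n\log n)$ over all sweeps, and the terms $O(bn\log n)$ total $O(\varepsilon^{-1}n^2\log^2n)$.

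A seed $C$ shares its region with another cluster, so $f(C)\le2n^2\tau$. Every later phase that starts with $C$ active has parameter at most $f(C)$. Thus each of the fewer than $2n$ clusters is a seed in $O(\varepsilon^{-1}\log n)$ phases. By line 3, every phase has a seed. The remaining costs, $O(n)$ per seed and per phase, therefore total $O(\varepsilon^{-1}n^2\log n)$.

The algorithm stores $\mathcal T$ and a constant number of arrays of length $n$. ∎

For $\varepsilon<1$, $\Omega(n^2)$ time is necessary with any amount of memory. If all distances are 2 except for one hidden pair at distance 1, the first merge must find that pair.

## 4 Exact Algorithm

In this section, distances between distinct points lie in $\{1,\dots,W\}$. The triangle inequality is not used. Put
$$\mathrm{len}(x)=\lceil\log_2(x+1)\rceil,\qquad L=\mathrm{len}(nW),\qquad h=\lceil\sqrt n\,\rceil .$$
Words have $\Theta(L)$ bits. The *true run* is exact HAC. Its $i$-th merge has value $v_i$ and creates the cluster $N_i$. *Time $i$* is the moment just after this merge, and $\tau_i=\max\{0,v_1,\dots,v_i\}$.

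### 4.1 Structure of the run

**Observation 3.** At time $i\ge1$, every pair whose target is not $N_i$ has value at least $\tau_i$. Every pair with source $N_i$ has value at least $2\tau_i$.

*Proof.* We claim that just before merge $i$, every pair whose target takes no part in that merge has value at least $\tau_i$. This is clear if $v_i=\tau_i$. Otherwise $v_i<\tau_{i-1}=\tau_i$. By induction the target of merge $i$ is then $N_{i-1}$, and the claim follows from the induction hypothesis. Additivity now gives both statements. ∎

Call $C$ *overdue* at time $i$ if $f(C)<\tau_i$. Its nearest neighbor is then $N_i$, and the next merge has target $N_i$. So $C$ stays overdue until this one growing cluster absorbs it.

**Lists.** We store each cluster as a linked list. A merge appends the shorter list to the longer one, with ties broken by a fixed rule. Each point records when it joined its current list. Let $\|B\|$ be the largest length that list $B$ reaches in the true run. A point moves at most $\log_2n$ times, so $\sum_B\|B\|=O(nL)$.

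A cluster or list is *big* if it has at least $h$ points, and *small* otherwise. A list becomes big only when two small lists merge, so at most $n/h\le h$ lists are ever big.

A merge is a *milestone* if it increases $\lfloor|B|/h\rfloor$ for the surviving list $B$. The true run has $O(hL)$ milestones. They include every merge of two big clusters and every merge that makes a list big. The *head* of a big list consists of its first $h\lfloor|B|/h\rfloor-1$ entries. The remaining entries, between 1 and $h$ of them, form its *tail*. Heads change only at milestones.

**Lemma 2.** Given any sequence of merges starting from singletons, we can find its longest prefix that agrees with the true run, and the next true merge if there is one. This takes $O(n^2\log n)$ time and $O(n)$ space.

*Proof.* The sequence defines a forest with fewer than $2n$ nodes, each active during an interval of time. For a point $p$, the vector of distances $d(p,B)$ to all nodes $B$ can be computed bottom-up in $O(n)$ time.

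Every node is a prefix of one of the lists of this sequence, and these lists have total length $O(n\log n)$. Walk along each list, keeping the running sum of these vectors. This produces $\mathrm{Ch}(C,B)$ for all nodes $C$ and $B$, one $C$ at a time. For each pair of distinct nodes, apply its key as a range-minimum update to their common active interval, in a segment tree over time. We obtain the smallest active key at every time and compare it with the given sequence. ∎

**Windows.** The algorithm works in *windows*. A window starts from a verified prefix of length $i_0$. It rebuilds the lists and computes all rows, one at a time, in $O(n^2)$ time. It then proposes one merge per *step*, using a dictionary that starts empty and is stored as a balanced tree. The window stops when any of the following happens:

- it proposes a milestone;
- the dictionary holds $n$ entries;
- it has used $\gamma n^2L$ time, where $\gamma$ is a large constant;
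- it cannot continue within its $O(n)$ memory, or has no valid pair to propose.

Lemma 2 then keeps the correct prefix and adds one more true merge. The output is therefore always correct, and it remains to bound the time.

True merge $i$ is a *surprise* for a window if it is a milestone or if $v_i\ge2\tau_{i_0}$. The steps before a window's first surprise are *regular*. Each true merge is the subject of at most one regular step over all windows. We will make regular steps correct, and we assume nothing about the other steps.

### 4.2 Choosing the next merge

There are three kinds of source.

**Big sources.** A big cluster $A$ keeps one key $u(A)$. If $A$ is active at time $i_0$, we initialize $u(A)$ to its smallest key. If $A$ is created later, we initialize $u(A)$ to $\infty$. Whenever a small cluster is created, we compute its column in $O(nh)$ time and lower each $u(A)$ accordingly.

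By Observation 1, every finite $u(A)$ is at least the key of some active pair. Suppose the true merge $(A,B)$ of a regular step has a big source. Then $B$ is small. If $A$ had been created in this window while $B$ was active, Observation 3 would give $\mathrm{Ch}(A,B)\ge2\tau_{i_0}$, which is a surprise. So both clusters were active at time $i_0$, or $B$ was created in this window after $A$. In either case $u(A)$ is the key of $(A,B)$.

**Small overdue sources.** For the points $p$ of these clusters, we maintain $d(p,N_i)$. This gives their exact smallest keys in $O(n)$ time per step. Each distance $d(p,q)$ is evaluated for this purpose at most once per window, because $p$ and $q$ share a cluster by the time the cluster of $p$ stops being overdue.

**Other small sources.** Here $\tau_i\le f(C)$. Let $I(C)$ be the smallest dyadic interval of integers containing both numbers. Let $\ell(C)$ be the first element of its upper half, or its only element if $|I(C)|=1$. Then $\ell(C)\le f(C)$.

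A *watch* $(C,\ell)$ is a maximal stretch of time during which $C$ is of this kind and $I(C)$ is unchanged. Since $I(C)$ only shrinks, the true run has $O(nL)$ watches. A watch ends at merge $i$ exactly when $C$ is merged, or $\tau_{i-1}<\ell\le\tau_i$, or
$$\mathrm{Ch}(C,N_i)<\ell. \tag{3}$$
When a watch ends or a small cluster is created, we classify the cluster by computing its row in $O(nh)$ time.

To choose merge $i$, start from the best key of the first two kinds. Examine the watched clusters in increasing order of $(\ell(C),\min C)$, computing the row of each. Stop as soon as this pair exceeds the first two coordinates of the best key found. This finds the true merge $(A,B)$.

Every examined $C$ satisfies $(\ell(C),\min C)\le(v_i,\min A)$. If $|I(C)|=1$, then $\ell(C)=f(C)$, which forces $C=A$. Otherwise $\tau_{i-1}<\ell(C)\le v_i$. In both cases the watch ends, so each watch is examined at most once.

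It remains to detect (3). If $N_i$ is small, its column does so. If $N_i$ is big, we cannot afford its column.

### 4.3 Monitoring a big target

Fix a window and a big list $B$, whose contents at time $i$ are $B_i$. For $p\notin B_i$, let $\mu_p$ be its distance to the head and $y_p(i)$ its distance to the tail. Put
$$x_p(i)=d(p,B_i)=\min\{\mu_p,y_p(i)\}.$$
Reading the tail gives the whole history of $y_p$ since time $i_0$ in $O(h)$ time. Computing $\mu_p$ takes $O(|B|)$ time, and we call this a *probe*. The procedures below run after each merge that extends $B$.

**Points whose distance starts to change.** Let $g_p=y_p(i_0)-\mu_p$, and call $p$ *open* if $g_p\le0$. Whenever $\mathrm{len}(y_p(i_0)-y_p(i))$ increases, we probe $p$. If $g_p>0$ and this length is at least $\mathrm{len}(g_p)$, we put $\mu_p$ in the dictionary and call $p$ *stored*. This uses at most $L$ probes per point. Every point is now in one of three states:

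- It is open, and $x_p=y_p$ throughout the window.
- It is stored, and the history of $x_p$ is available without a probe.
- It is neither, and $x_p$ has been constant since time $i_0$.

Only a probe distinguishes the first state from the third.

When $p$ is stored, $y_p-\mu_p$ has fallen below half of its positive value at the start of the window. This integer never increases while the head is fixed. So each point is stored in at most $L$ windows per head. There are $O(hL)$ heads, so regular steps store $O(nhL^2)$ points in total.

**Detecting a decrease in a sum.** At the start of the algorithm, draw independent weights $\omega_p=\lceil n/\xi_p\rceil$, with $\xi_p$ uniform in $\{1,\dots,n\}$. As in priority and precision sampling [7, 1], the largest weighted term of a sum will serve as an estimate of the sum. Put $\kappa=\lceil4\ln(32n^3)\rceil$.

Fix a watch $(C,\ell)$, and define the *slack*
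$$\sigma(i)=\mathrm{Ch}(C,B_i)-\ell+1 .$$
We must detect the first time at which $\sigma(i)\le0$.

The watch and the list have a *reference time* $r$. By default, $r$ is the later of $i_0$ and the start of the watch, so it needs no storage per pair. A *reset* sets $r$ to the current time and records this in the dictionary. A *period* is a stretch of a window during which $r$ is unchanged. Define
$$z_p(i)=\mathrm{len}\big(\omega_p(x_p(r)-x_p(i))\big),\qquad z(i)=\max_{p\in C}z_p(i)\le L.$$

**Lemma 3.** We can raise *alarms* so that every increase of $z$ raises one, and $z\ge1$ at every alarm. A period has at most $2L$ alarms and $O(L|C|)$ probes. The other work is $O(L|C|h)$ per step, and nothing further is stored between steps.

*Proof.* The maximum of $z_p$ over non-open points can be computed at times $i-1$ and $i$ from the stored points alone. Raise an alarm if it has increased. This happens at most $L$ times.

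For open points, define $\tilde z_p$ like $z_p$, with $y_p$ in place of $x_p$. It is known for every $p$ without a probe, and it equals $z_p$ when $p$ is open. For $j\ge1$, order the points of $C$ with $\tilde z_p\ge j$ by the time at which they first reached this level, and then by index. This order grows only at its end. It can be rebuilt from the tail in $O(|C|h)$ time.

When $\tilde z_p$ increases to $j$, probe $p$. If $p$ is open, probe its predecessors in the order for $j$, going backward until an open one is found. Raise an alarm if there is none.

If the maximum over open points rises to $j$, the first open point in this order raises an alarm. No other point raises one for level $j$. For fixed $j$, the backward scans start from distinct open points and cover disjoint stretches of the order. Hence each point is probed at most twice per level. ∎

At an alarm, we probe all of $C$ and compute $\sigma(r)$, $\sigma(i)$ and $z(i)$. If $\sigma(i)\le0$, we report (3). Otherwise we reset if $\kappa2^{z(i)}\ge\sigma(r)$. Including the alarms, the probes of a period cost $O(L|C||B|)$, where $|B|$ is measured at the end of the period.

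**Lemma 4.** With probability at least $1/2$ over the weights, the following hold simultaneously.

1. Every occurrence of (3) in a regular step is detected, so all regular steps are correct.
2. Regular steps make $O(nhL^4)$ resets.
3. The sum of $\|B\|$ over these resets is $O(n^2L^5)$.

*Proof.* Fix numbers $\delta_p\ge0$ with sum $\delta>0$. We first show that
$$\delta\le\kappa\max_p\omega_p\delta_p \tag{4}$$
fails with probability at most $e^{-\kappa/4}$. If some $\delta_p\ge\delta/\kappa$, it always holds. Otherwise, the points with $\delta_p\ge\delta/(\kappa n)$ carry at least half of $\delta$. For $1\le x\le n$ we have $\Pr[\omega_p\ge x]\ge\lfloor n/x\rfloor/n\ge1/(2x)$. So each of these points independently witnesses (4) with probability at least $\kappa\delta_p/(2\delta)$. These probabilities sum to at least $\kappa/4$, which proves the bound.

Apply this to $\delta_p=d(p,B')-d(p,B'')$ for $p\in C$, over all triples of true clusters $C$ and $B'\subseteq B''$. There are fewer than $8n^3$ triples, and they do not depend on the weights. So (4) holds for all of them with probability at least $3/4$.

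Assume this, and suppose that the slack first becomes nonpositive at time $i$. By (4), $z(i)\ge1$ and
$$\kappa2^{z(i)}\ge\sigma(r)-\sigma(i)\ge\sigma(r).$$
An alarm was raised when $z$ first reached the value $z(i)$ in this period. If that had happened before time $i$, it would have caused a reset and ended the period. So it happens at time $i$, and (3) is reported. This proves the first claim.

For a watch $w=(C,\ell)$ and a list $B$, define on the true run
$$Y_{w,B}=\sum_k\frac{\sum_{p\in C}\omega_p\,(x_p(k-1)-x_p(k))}{\sigma(k-1)}.$$
The outer sum is over the merges $k$ such that, at time $k-1$, $w$ is alive and $B$ is big, and at time $k$, both $C$ and the list $B$ survive and $\sigma(k)\ge1$. The slack is nonincreasing and $\mathbb E\,\omega_p=O(L)$. Hence
$$\mathbb E\,Y_{w,B}=O(L)\sum_k\frac{\sigma(k-1)-\sigma(k)}{\sigma(k-1)}\le O(L)\ln(nW)=O(L^2).$$

At a reset, $z(i)\ge1$, so
$$\sigma(r)\le\kappa2^{z(i)}\le2\kappa\sum_{p\in C}\omega_p(x_p(r)-x_p(i)).$$
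Thus the merges in $(r,i]$ contribute at least $1/(2\kappa)$ to $Y_{w,B}$. These intervals are disjoint for different resets, also across windows. So $w$ and $B$ have at most $2\kappa Y_{w,B}$ resets, wherever the window boundaries fall. This bound has expectation $O(L^3)$.

There are $O(nL)$ watches and at most $h$ lists that become big, and $\sum_B\|B\|=O(nL)$. By Markov's inequality, the second and third claims each fail with probability at most $1/8$. ∎

**Theorem 2.** If all distances between distinct points lie in $\{1,\dots,W\}$, the exact Chamfer-linkage dendrogram and its merge order can be computed in $O(n)$ space and $O(n^{5/2}\log^6(nW))$ expected time.

*Proof.* We store $O(1)$ words per point, per cluster and per dictionary entry. Each window, with its verification, takes $O(n^2L)$ time. Assume the conclusions of Lemma 4. We count the windows other than the last.

*Windows that begin the step of a surprise.* After verification, that merge belongs to the verified prefix. Either a milestone has been passed, or the next window starts with $\tau$ at least $\max\{1,2\tau_{i_0}\}$. There are $O(hL)$ such windows. Every other window has only regular steps.

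*Other windows that fill the dictionary.* Regular steps make $O(nhL^4)$ entries in total, so there are $O(hL^4)$ such windows.

*Other windows that run out of time.* Four costs are $O(n^2L)$ per window: the start-up, the distances of overdue points, the probes that decide whether to store a point, and the probes of periods that begin at time $i_0$. Choose $\gamma$ so that together they use at most half of the time limit. Over all windows, the remaining costs of regular steps are:

| Work | Total |
|---|---|
| $O(nhL)$ per step for tails, small columns and bookkeeping | $O(n^2hL)$ |
| $O(nhL)$ per watch for its rows and first periods | $O(n^2hL^2)$ |
| $O(hL\,\lVert B\rVert)$ for the period after each reset | $O(n^2hL^6)$ |

So $O(hL^5)$ windows run out of time.

With probability at least $1/2$, the algorithm therefore finishes in $O(hL^5\cdot n^2L)=O(n^{5/2}L^6)$ time. Restarting with fresh weights whenever this bound is exceeded gives the expected time. ∎

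## 5 Space–Time Lower Bound for HAC-NN

We say that an algorithm *maintains nearest neighbors* if, after each merge and before the next, it writes a nearest neighbor of every active cluster to a write-only stream. Any implementation of HAC-NN can do this with no extra distance evaluations. In this section memory is counted in bits and includes all registers, and random bits are read once.

We need a direct product bound for OR. Bounds of this kind are known [13], and we include a short proof.

**Lemma 5.** Take $K$ independent strings of $t$ bits. Each is zero with probability $1/2$, and otherwise has a single one in a uniformly random position. An algorithm that reads at most $Q$ bits outputs the ORs of all $K$ strings with probability at most $2^{-K}e^{Q/t}$.

*Proof.* We may assume that the algorithm is deterministic. Given its observations, the strings remain independent. The best guess for one string is right with probability $\phi=1$ if a one has been seen, and with probability $\phi=t/(2t-q)$ after $q$ zeros. In the second case, reading a new bit gives $\phi$ the expectation
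$$\frac1{2t-q}+\frac{2t-q-1}{2t-q}\cdot\frac{t}{2t-q-1}=\Big(1+\frac1t\Big)\frac t{2t-q}.$$
The product of the $K$ values $\phi$ starts at $2^{-K}$. Each read multiplies its expectation by at most $1+1/t$, and its final expectation bounds the success probability. ∎

**The instance.** Let $k=mt\ge2$ with $4k\le n$. There are:

- $m$ groups $G_1,\dots,G_m$ of $t$ points, each with a designated hub;
- $k$ pairs $C_j=\{p_j,q_j\}$;
- $k$ points $a_1,\dots,a_k$;
- $n-4k$ padding points.

The input has one bit $\beta_{j,g}$ for each pair $C_j$ and each group point $g$. The distance between distinct points is $5k$ plus the following *excess*.

| Points | Excess |
|---|---|
| a hub and another point of its group; $p_j$ and $q_j$ | $0$ |
| $a_i$ and a point of $G_b$, where $b\equiv i \pmod m$ | $i$ |
| $p_j$ and $a_i$ | $2k+1-i$ |
| $p_j$ and $p_{j'}$; $q_j$ and $q_{j'}$ | $3k$ |
| $q_j$ and a group point $g$ with $\beta_{j,g}=1$ | $3k$ |
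| all others | $5k$ |

All distances lie in $[5k,10k]$, so this is a metric. A source with two or more points has value at least $10k$. Hence HAC first forms the groups and the pairs, by merges of value $5k$. It then merges $a_1,\dots,a_k$ with their groups, in this order.

**Observation 4.** Just after $a_i$ joins the cluster $B\supseteq G_b$, the nearest neighbor of $C_j$ is $B$ if and only if $\bigvee_{g\in G_b}\beta_{j,g}=1$.

*Proof.* We compare the values $\mathrm{Ch}(C_j,\cdot)-10k$. For $B$, this is $5k+1-i$ if the OR is 1, and $7k+1-i>6k$ otherwise. For any other group, it exceeds $5k+1-i$. For another pair it is $6k$. For a padding point or an unmerged $a_{i'}$, it exceeds $6k$. ∎

**Theorem 3.** Let $n\le M\le n^2/68$. Suppose a randomized algorithm with $M$ bits of memory maintains nearest neighbors for Chamfer-linkage, with success probability at least $2/3$. Then it makes $\Omega(n^4/M)$ distance evaluations in the worst case, even on metrics with integer distances of size $O(n)$.

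*Proof.* Take $m=\lceil16M/n\rceil\le n/4$ and $t=\lfloor n/(4m)\rfloor$. Then $n/8\le k\le n/4$, and $K:=km\ge2M$. Let $T$ bound the number of evaluations. Each evaluation reveals at most one input bit.

Divide the merges of $a_1,\dots,a_k$ into $t$ rounds of $m$ merges. By Observation 4, the output of any one round determines the ORs of $K$ disjoint strings of $t$ bits. In every correct execution, some round uses at most $T/t$ evaluations.

Now guess, uniformly at random, a round and the memory contents at its start. Simulate the algorithm from there for at most $T/t$ evaluations. On every input, this outputs all $K$ ORs with probability at least $\frac{2}{3t}2^{-M}$. Lemma 5 gives
$$\frac2{3t}\,2^{-M}\le2^{-K}e^{T/t^2}.$$
Since $M\le K/2$ and $\log_2(3t/2)\le n/2\le K/4$, we obtain
$$T=\Omega(t^2K)=\Omega(k^3/m)=\Omega(n^4/M).\qquad∎$$

On these inputs, the algorithm of [12] uses $O(n^2\log n/t)$ bits and $O(n^2t)$ time, so it is within a factor $O(\log n)$ of the bound. With $O(n)$ words, maintaining nearest neighbors takes $\Omega(n^3/\log n)$ time. Theorem 2 finds the same merges in $O(n^{5/2}\log^6n)$ expected time.

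## 6 Related Work on HAC

Linear-space HAC is classical for single-linkage; see Müllner [14]. Eppstein's dynamic closest-pair structure [8] gives $O(n^2\log^2n)$ time and linear space when a cluster is a constant-size object with constant-time distances. For fixed $\varepsilon$, Theorem 1 reaches the same bound for Chamfer-linkage. ParChain [15] saves memory through nearest-neighbor chains, which require reducibility. Chamfer-linkage is not reducible [12].

Geometric phases are standard in approximate HAC [6]. Bateni et al. [3] handle non-monotone linkages in low dimensions by following one cluster until its values return to the current scale. Our growth step resembles theirs. Their bounds rest on packing, whereas Lemma 1 uses only additivity and monotonicity.

The Chamfer distance between two given sets in $\ell_1$ or $\ell_2$ can be approximated in near-linear time [2, 9]. These results concern a single pair of sets and do not address its maintenance under merges.

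Among the other tools, acting only when a slack has shrunk by a constant factor is familiar from threshold monitoring [11]. The proof of Theorem 3 follows the time-slicing method of Borodin and Cook [4], in the direct product form of Klauck, Špalek and de Wolf [13].

## 7 Conclusion

The space–time trade-off of Chamfer-linkage comes from maintaining nearest neighbors. Without that requirement, linear space suffices for a near-quadratic $(1+\varepsilon)$-approximation and for a subcubic exact algorithm.

We do not know whether the exact exponent $5/2$ can be lowered. Our results concern $\mathrm{Ch}$, the variant that performed best in [12], and do not cover its normalized or symmetric variants. We have not run experiments. Algorithm 1 needs only a spanning tree and a few arrays, so it is the natural one to test on the datasets where memory ran out.
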